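# Sharp Bounds for the Gini Indices of a Vector-Valued Bivariate Lorenz Surface with Given Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

The vector-valued bivariate Lorenz surface of Shifna and Sunoj leads to an index $G_{12}$, the average Gini index of $X_1$ over the groups in which $X_2$ exceeds a quantile. We ask how far dependence alone can move $G_{12}$ from the marginal Gini index $G_1$, for continuous non-negative marginals with finite means. Writing $G_1=\coth\tau-1/\tau$, we prove that every such marginal admits a copula with $G_{12}\le\tau^{-1}\log(\sinh\tau/\tau)$. The log-uniform distributions are the only ones for which this cannot be improved. We also find the largest value of $G_{12}$ for every such marginal: the most unequal subgroups of all sizes are nested, and an equal-area rule on the Lorenz curve locates them. The least unequal subgroups can be chosen nested when $\log X_1$ has a unimodal density, which gives the smallest value in that case. A strongly consistent estimator of the largest value is provided.

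## 1. Introduction

Income inequality is usually summarized by the Lorenz curve and the Gini index. If $X_1\ge0$ has quantile function $Q_1$ and mean $\mu_1\in(0,\infty)$, these are (Gastwirth, 1971)
$$
L_1(u)=\frac1{\mu_1}\int_0^uQ_1(v)\,dv,\qquad G_1=1-2\int_0^1L_1(u)\,du .
$$

Building on the bivariate quantile functions of Vineshkumar and Nair (2019), Shifna and Sunoj (2026) proposed a directional extension to two variables, the vector-valued bivariate Lorenz surface (VBLS). Its component $L_{12}(\cdot,u_2)$ is the Lorenz curve of $X_1$ given $X_2>Q_2(u_2)$, and the associated index is
$$
G_{12}=1-2\int_0^1\!\!\int_0^1L_{12}(u_1,u_2)\,du_1\,du_2 .
$$
Exchanging the variables gives $L_{21}$ and $G_{21}$. They show that $0\le G_{12}\le1$, and that $G_{12}=G_1$ under independence. To read $G_{12}$ as evidence about dependence, one needs to know which values the marginal distribution permits.

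The closest earlier work concerns a single subgroup. Bounding a parameter of a subgroup of known size is the contaminated sampling problem of Horowitz and Manski (1995). Stoye (2010) obtained sharp joint bounds for the mean and a spread parameter such as the Gini index. The two extremal shapes used below, a block of consecutive ranks and a pair of tails, come from that line of work. Zagier (1983) proved that the Gini index of a population is at least the size-weighted mean of the indices of its parts. The pivotal role of the rank $(1+G)/2$ is known from Hoffmann (2001) and Lambert and Lanza (2006). Other extremal problems at a fixed Gini index are studied by Baíllo, Cárcamo and Mora-Corral (2021). These results do not give the range of $G_{12}$, because its subgroups, one of each size, must be nested.

For continuous marginals with finite means, let $G^-$ and $G^+$ be the smallest and largest values of $G_{12}$ over all copulas, and write $G_1=\coth\tau-1/\tau$. We prove
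$$
0<G^-\le\frac1\tau\log\frac{\sinh\tau}{\tau}<G_1<G^+<G_1(1-\log G_1),
\tag{1.1}
$$
and show that all four bounds on $G^\pm$ are best possible for each value of $G_1$. The main result is the upper bound on $G^-$, in which equality characterizes the log-uniform distribution. The last inequality also follows from Zagier's theorem. We compute $G^+$ for every marginal, and $G^-$ when $\log X_1$ has a unimodal density. We do not obtain a formula for $G^-$ in general, nor the joint range of $(G_{12},G_{21})$.

Section 2 restates the problem in terms of subgroups. Sections 3 and 4 treat the largest and smallest values. Section 5 contains the characterizations and the sharpness of (1.1), and Section 6 deals with estimation. Every result has a counterpart for $G_{21}$.

## 2. Subgroups and conditional Gini indices

Throughout, $X_1$ and $X_2$ are non-negative, with continuous distribution functions $F_1,F_2$, finite means and an arbitrary copula $C$. Then $Q=Q_1$ is positive and strictly increasing on $(0,1)$.

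**Definition 2.1.** A *subgroup* of size $m\in(0,1]$ is a measurable function $w:(0,1)\to[0,1]$ with $\int w=m$. With $W(u)=\int_0^uw$, put
$$
\begin{aligned}
M(w)&=\int_0^1Qw\,du=mQ(0+)+\int_{(0,1)}(m-W)\,dQ,\\
D(w)&=\int_0^1(2W-m)Qw\,du=\int_{(0,1)}W(m-W)\,dQ .
\end{aligned}
\tag{2.1}
$$
Its Gini index is $G(w)=D(w)/\{mM(w)\}\in(0,1)$. Sets are identified with their indicators. A *window* is an interval $(a,b)\subseteq(0,1)$, with index $G(a,b)$. A *chain* is an increasing family of sets $S_m\subseteq(0,1)$, $0<m\le1$, in which $S_m$ has size $m$.

Let $U=F_1(X_1)$ and $V=1-F_2(X_2)$. The event $X_2>Q_2(1-m)$ defines the subgroup $w_m(u)=P(V<m\mid U=u)$, for which $W(u)=u-C(u,1-m)$. Hence
$$
G_{12}=\int_0^1g_C(m)\,dm,\qquad g_C(m)=G(w_m).
$$
Every chain arises from a copula. Indeed, $V=\inf\{m:U\in S_m\}$ is uniform, and we may take $X_2=Q_2(1-V)$.

**Theorem 2.1.** *For fixed marginals, $g_C(m)$ is continuous in $(C,m)$, and the values of $G_{12}$ form a compact interval $[G^-,G^+]$ with $G^->0$. Every interior point is attained by an absolutely continuous copula. If $Q_n\to Q$ in $L^1$, the corresponding indices $G_n(w)$ converge to $G(w)$, uniformly over subgroups whose size is bounded away from zero.*

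*Proof.* We have $0\le m-W(u)\le1-u$ and $\int(1-u)\,dQ<\infty$. Also $M(w)\ge\int_0^mQ>0$. Dominated convergence in (2.1) gives the continuity of $g_C(m)$, and hence of $G_{12}$, under uniform convergence of copulas. The copulas form a compact convex set, in which the absolutely continuous ones are convex and dense. Together with $g_C>0$, this proves the first two assertions. For the last, replacing $Q$ by $Q_n$ changes each of $D(w)$ and $M(w)$ by at most $\|Q_n-Q\|_1$. ∎

**Theorem 2.2.** *Let $w,\tilde w$ be subgroups of size $m$, and put $\rho=m\{1+G(w)\}/2$. Then*
$$
mM(\tilde w)\{G(\tilde w)-G(w)\}
=2\int(\tilde W-W)(\rho-W)\,dQ-\int(\tilde W-W)^2\,dQ .
\tag{2.2}
$$
*The least Gini index of a subgroup of size $m$ is*
$$
g^-(m)=\min_{0\le a\le1-m}G(a,a+m),
$$
*and only windows attain it.*

*Proof.* The left side of (2.2) equals $D(\tilde w)-D(w)-mG(w)\{M(\tilde w)-M(w)\}$. Substituting (2.1) gives the identity.

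Given $w$, choose $u_0$ with $W(u_0)=\rho$. Since $\rho\le u_0$ and $m-\rho\le1-u_0$, the interval $(u_0-\rho,\,u_0-\rho+m)$ is a window. Take it as $\tilde w$. To the left of $u_0$ we have $\tilde W\le W\le\rho$, and to the right $\tilde W\ge W\ge\rho$. So the first integral in (2.2) is non-positive. As $dQ$ charges every interval, $G(\tilde w)<G(w)$ unless $\tilde W=W$. ∎

## 3. The largest value of the Gini index

Consider the area below the Lorenz curve at its lower end and the area above it at its upper end:
$$
A(p)=\int_0^pL_1(u)\,du,\qquad B(q)=\int_{1-q}^1\{1-L_1(u)\}\,du .
$$
Both vanish at zero and have positive continuous derivatives on $(0,1)$. The equations
$$
p+q=m,\qquad A(p)=B(q)
\tag{3.1}
$$
therefore define continuously differentiable functions $p(m),q(m)$ on $(0,1]$, both with positive derivative.

**Theorem 3.1.** *The set $S_m=(0,p(m)]\cup[1-q(m),1)$ is, up to null sets, the only subgroup of size $m$ with the largest Gini index. That index is*
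$$
g^+(m)=\frac{p(m)-q(m)}{m}.
$$
*Consequently $G^+=\int_0^1g^+(m)\,dm$, and exactly one copula attains it. Moreover, $G_1<G^+<G_1(1-\log G_1)$.*

*Proof.* Scale so that $\mu_1=1$, and let $M=M(S_m)$. The area under the cumulative income curve of $S_m$, drawn over $[0,m]$, is $A(p)+qM-B(q)=qM$. This area also equals $mM\{1-G(S_m)\}/2$. Hence $G(S_m)=(p-q)/m$, and $\rho=p$ when $w=S_m$ in (2.2).

Let $\tilde w$ be any subgroup of size $m$.

- For $u<p$, we have $\tilde W(u)\le u=W(u)<\rho$.
- For $p\le u\le1-q$, we have $W(u)=\rho$.
- For $u>1-q$, we have $\tilde W(u)\ge m-1+u=W(u)>\rho$.

By (2.2), $G(\tilde w)<G(S_m)$ unless $\tilde W=W$.

Since $p$ and $q$ increase, the sets $S_m$ form a chain, so $G^+=\int g^+$. A maximizing copula has $w_m=S_m$ for almost every $m$, which determines it.

For $m<1$, the constant subgroup $w\equiv m$ has index $G_1$, so $g^+(m)>G_1$. Next,
$$
A'(p)^2=2\int_0^pL_1Q<2Q(p)A(p)\le2Q(1-q)B(q)<2\int_{1-q}^1(1-L_1)Q=B'(q)^2 .
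$$
Since $A'(p)p'=B'(q)q'$, it follows that $p'>q'$. Thus $p-q$ increases to its value $G_1$ at $m=1$, and $g^+(m)<\min(1,G_1/m)$ for $m<1$. Integration completes the proof. ∎

Under the maximizing copula, $X_2$ is a decreasing function of $\min\{A(U),B(1-U)\}$. Given $V=m$, the rank $U$ takes two values, with probabilities $p'(m)$ and $q'(m)$. So $X_1$ is not a function of $X_2$, and $G_{12}$ and $G_{21}$ are never maximal together.

**Example 3.1.** Let $X_1$ be uniform on $(0,1)$, so that $L_1(u)=u^2$ and $G_1=1/3$. The equal-area rule reads $p^3+q^3=3q^2$. With $g=g^+(m)$, this becomes $m=3(1-g)^2/(1+3g^2)$. Therefore
$$
G^+=\frac13+\int_{1/3}^1\frac{3(1-g)^2}{1+3g^2}\,dg=1+\frac{\pi}{3\sqrt3}-\log3\approx0.506 .
$$
Here $G(a,b)=(b-a)/\{3(a+b)\}$, so the least unequal windows are $(1-m,1)$. They form a chain, and $G^-=(2\log2-1)/3\approx0.129$ is attained by the comonotone copula. The countermonotone copula gives only $G_{12}=1/3$.

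## 4. The smallest value of the Gini index

By Theorem 2.2, $G^-\ge\int_0^1g^-(m)\,dm$. Since $g_C$ and $g^-$ are continuous, equality holds exactly when there is a chain of minimizing windows.

Windows $(a(m),b(m))$ of length $m$ form a chain when $a$ is non-increasing and $b$ is non-decreasing. Both functions are then 1-Lipschitz. By the Arzelà–Ascoli theorem, the chains of windows form a compact set under uniform convergence of their endpoints.

### 4.1. Unimodal log-income

If $X_1$ has density $f$, then $\log X_1$ has a unimodal density exactly when $h(x)=xf(x)$ is unimodal. The lognormal, gamma, Weibull and Pareto distributions all have this property.

**Theorem 4.1.** *If $h$ is unimodal, there is a chain of minimizing windows, and so $G^-=\int_0^1g^-(m)\,dm$.*

*Proof.* Suppose first that $h$ is positive and continuous on $(0,\infty)$, strictly increasing up to $x_0$ and strictly decreasing afterwards. Integrability of $f$ gives $h(0+)=0$. Put $h(x)=0$ for $x\le0$.

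For $m<1$, with $b=a+m$ and $G=G(a,b)$, differentiation gives
$$
mM\,\frac{d}{da}G(a,a+m)=m(1+G)Q(a)+m(1-G)Q(b)-2M .
\tag{4.1}
$$
Let $(a,b)$ be a minimizing window. The right side of (4.1) tends to infinity as $b\to1$, so $b<1$. At the minimizer it is zero if $a>0$, and non-negative if $a=0$, where $Q(0)=0$.

Put $\beta=Q(b)$ and
$$
\phi(x)=\int_x^\beta\{2W(F_1(y))-m(1+G)\}\,dy,\qquad x\le\beta .
$$
This function is concave. It has negative slope at $\beta$ and constant positive slope to the left of $Q(a)$. Integration by parts shows that $\phi(Q(a))$ is the right side of (4.1). Hence $\phi$ has exactly one further zero $\alpha$, with $\alpha=Q(a)$ if $a>0$ and $\alpha\le0$ if $a=0$. On $(\alpha,\beta)$, $\phi$ is positive and $\phi'+2F_1$ is constant.

Redefine $\phi$ to be zero outside $(\alpha,\beta)$. Then
$$
\int\phi\,dh=-\int h\phi'\,dx=\int_a^b\{2W-m(1+G)\}Q\,du=D-mGM=0 .
\tag{4.2}
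$$
The measure $dh$ is positive on $(0,x_0)$ and negative on $(x_0,\infty)$, so $\alpha<x_0<\beta$.

Suppose that two minimizing windows, of any sizes, are not nested. Their functions $\phi_1,\phi_2$ can be labelled so that
$$
\alpha_1<\alpha_2<x_0<\beta_1<\beta_2 .
$$
On $[\alpha_2,\beta_1]$, the difference $\phi_2-\phi_1$ is affine, negative at the left end and positive at the right end. Write it as $k(x-x_1)$, with $k>0$ and $\alpha_2<x_1<\beta_1$. By concavity,
$$
\Big(\frac{\phi_2}{\phi_1}\Big)'(x)=k\,\frac{\phi_1(x)+(x_1-x)\phi_1'(x)}{\phi_1(x)^2}\ge\frac{k\,\phi_1(x_1)}{\phi_1(x)^2}>0 .
$$
Let $c=\phi_2(x_0)/\phi_1(x_0)$. Then $\phi_2-c\phi_1$ is negative on $(\alpha_1,x_0)$ and positive on $(x_0,\beta_2)$. Thus $\int(\phi_2-c\phi_1)\,dh<0$, contrary to (4.2).

For a general unimodal $h$, approximate the density of $\log X_1$ from below by continuous unimodal functions. Add to each a sufficiently small multiple of a normal density centred at its mode, and renormalize. The resulting laws are of the kind just treated. They converge weakly and their means converge, so $Q_n\to Q$ in $L^1$. A subsequence of their chains converges, and by Theorem 2.1 the limit consists of minimizing windows for $Q$. ∎

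### 4.2. A bound for every marginal

For real $\tau$, define
$$
\lambda(\tau)=\coth\tau-\frac1\tau,\qquad
\psi(\tau)=\int_0^1\lambda(m\tau)\,dm=\frac1\tau\log\frac{\sinh\tau}{\tau},
$$
with $\lambda(0)=\psi(0)=0$. Both functions are odd, have positive derivatives and take values in $(-1,1)$. They satisfy
$$
\psi+\tau\psi'=\lambda,\qquad \lambda'=1-\lambda^2-2\lambda/\tau .
$$

Let $T_\tau$ have density proportional to $e^{2\tau t}$ on $(0,1)$. Its variance is $\lambda'/4$, and
$$
\eta(\tau):=ET_\tau=\frac{1+\lambda}2,\qquad
\zeta(\tau):=\frac{ET_\tau^2}{ET_\tau}=1-\frac{\lambda}{\tau(1+\lambda)} .
$$
The function $\zeta$ is the mean of the exponential family with density proportional to $te^{2\tau t}$. Hence $\zeta'>0$, and $\zeta$ maps $\mathbb R$ onto $(0,1)$. If $K_j=\int_0^\tau(\tau-s)^je^{-2s}ds$, then $\tau\zeta=K_2/K_1$ and $\tau\eta=K_1/K_0$. Differentiating the first ratio gives
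$$
\tau\zeta'=2-\zeta-\zeta/\eta .
\tag{4.3}
$$

**Theorem 4.2.** *For every real $\tau$, $\psi'(\tau)>2\eta(\tau)\zeta'(\tau)$.*

*Proof.* At $\tau=0$ the two sides are $1/6$ and $1/9$. For $\tau\ne0$, the identities above give
$$
\Theta(\tau):=\tau^2(\psi'-2\eta\zeta')=\tau-\tau\psi-\frac{\lambda(3+\lambda)}{1+\lambda}.
$$

We first show that
$$
3\lambda\le\tau\le\frac{\lambda(3-\lambda^2)}{1-\lambda^2},\qquad\tau>0 .
\tag{4.4}
$$
The right side is the approximation to the inverse Langevin function due to Cohen (1991). The left inequality follows from $\lambda=\sum_{k\ge1}2\tau/(\tau^2+k^2\pi^2)$. For the right one, let
$$
\chi=\lambda(3-\lambda^2)-\tau(1-\lambda^2)=\tau^3/135+O(\tau^5).
$$
At a positive zero of $\chi$ we would have $\lambda'=(1-\lambda^2)^2/(3-\lambda^2)$, and hence
$$
\chi'=(3-3\lambda^2+2\tau\lambda)\lambda'-(1-\lambda^2)=\frac{\lambda^2(1-\lambda^4)}{3-\lambda^2}>0 .
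$$
This is impossible at the first positive zero, so (4.4) holds.

Now let $\tau>0$ and $\lambda=\lambda(\tau)$. From (4.4), $\lambda'\le(1-\lambda^2)/3$. Therefore
$$
\Theta'(\tau)=1-\lambda-\lambda'\Big\{1+\frac2{(1+\lambda)^2}\Big\}\ge\frac{\lambda(1-\lambda)^2}{3(1+\lambda)}>0 .
$$
Since $\Theta(0)=0$, we get $\Theta(\tau)>0$.

For negative arguments, (4.4) gives $\tau\psi=\tau\lambda-\int_0^\tau s\lambda'(s)\,ds\le\tau\lambda-3\lambda^2/2$. Using (4.4) once more,
$$
\Theta(-\tau)=-\tau-\tau\psi+\frac{\lambda(3-\lambda)}{1-\lambda}
\ge-\frac{\lambda(3-\lambda^2)}{1-\lambda}+\frac{3\lambda^2}2+\frac{\lambda(3-\lambda)}{1-\lambda}=\frac{\lambda^2}2>0 .\qquad∎
$$

**Theorem 4.3.** *Let $X_1\ge0$ have any continuous distribution with finite mean, and write $G_1=\lambda(\tau)$. There is a chain of windows with $G_{12}\le\psi(\tau)$. In particular, $G^-\le\psi(\tau)<G_1$.*

*Proof.* We use the verification method of dynamic programming. We construct a function $\Phi$ of the window that falls at rate at least $G$ when the appropriate end of the window is removed.

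*Step 1: definition of $\Phi$.* For a window $J=(a,b)$ of length $m$, let $T=T_J$ have density proportional to $Q(a+mt)$ on $(0,1)$. Put $\nu=ET$. By (2.1), $G(J)=2\nu-1$. Define $\tau_0,\tau_+,\tau_-$ by
$$
\eta(\tau_0)=\nu,\qquad
\zeta(\tau_+)=\frac{ET^2}{ET},\qquad
\zeta(-\tau_-)=\frac{E(1-T)^2}{E(1-T)} .
$$
Thus $G(J)=\lambda(\tau_0)$. The two ratios equal $\nu+\operatorname{Var}T/\nu$ and $1-\nu+\operatorname{Var}T/(1-\nu)$. Since $1-T_{\tau_0}$ is distributed as $T_{-\tau_0}$,
$$
\operatorname{sign}(\tau_+-\tau_0)=\operatorname{sign}(\tau_0-\tau_-)
=\operatorname{sign}(\operatorname{Var}T-\operatorname{Var}T_{\tau_0}).
\tag{4.5}
$$
In particular, $\min(\tau_+,\tau_-)\le\tau_0$. Put
$$
\Phi_\pm(J)=m\psi(\tau_\pm),\qquad \Phi=\min(\Phi_+,\Phi_-)\le m\psi(\tau_0).
$$
All these quantities are continuous on $\{0\le a<b\le1\}$.

*Step 2: derivatives.* Let $I_j=\int_a^b(u-a)^jQ(u)\,du$ and $Z=ET^2/ET=I_2/(mI_1)$. Since $\partial_aI_2=-2I_1$ and $\partial_aI_1=-I_0$,
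$$
-m\,\partial_aZ=2-Z-Z/\nu .
$$
Compare this with (4.3). With all functions evaluated at $\tau_+$, we obtain
$$
-m\,\partial_a\tau_+=\tau_++\frac{\zeta}{\zeta'}\Big(\frac1\eta-\frac1\nu\Big)
=\tau_++\frac{\zeta}{2\eta\nu\zeta'}\{G(J)-\lambda(\tau_+)\}.
$$
Using $\psi+\tau\psi'=\lambda$, it follows that
$$
-\partial_a\Phi_+=G(J)+(c_+-1)\{G(J)-\lambda(\tau_+)\},\qquad
c_+=\frac{\psi'}{2\eta\zeta'}\cdot\frac Z\nu .
\tag{4.6}
$$
Theorem 4.2 and $Z>\nu$ give $c_+>1$.

If $G(J)$ is read as $2\nu-1$, this calculation uses only that $Q$ is positive and integrable. Apply it to $Q(1-u)$ on $(1-b,1-a)$. This replaces $G,\tau_+,\Phi_+$ by $-G,-\tau_-,-\Phi_-$, and yields
$$
\partial_b\Phi_-=G(J)+(c_--1)\{G(J)-\lambda(\tau_-)\},\qquad c_->1 .
\tag{4.7}
$$
The right sides of (4.6) and (4.7) are continuous in $J$. So is
$$
R(J)=\{\min(c_+,c_-)-1\}\,\{G(J)-\lambda(\min(\tau_+,\tau_-))\}\ge0 .
$$
We have shown that $-\partial_a\Phi_+\ge G+R$ wherever $\Phi=\Phi_+$, and $\partial_b\Phi_-\ge G+R$ wherever $\Phi=\Phi_-$.

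*Step 3: the chain.* Fix $n$. Starting from $(0,1)$, shrink the window continuously in $n$ stages of length $1/n$. If $\Phi=\Phi_+$ at the start of a stage, move the left endpoint. Otherwise move the right endpoint.

In a stage of the first kind, $\Phi$ falls by at least as much as $\Phi_+$, because the two agree at the start and $\Phi\le\Phi_+$ at the end. The same holds with $\Phi_-$ in a stage of the second kind. On the compact set of windows of length at least $\varepsilon$, the functions $G$, $R$, $\partial_a\Phi_+$ and $\partial_b\Phi_-$ are uniformly continuous. So in each stage within that set, $\Phi$ falls by at least the integral of $G+R$ over the stage, up to an error that is uniformly $o(1/n)$.

Let $(J_m)$ be a subsequential limit of these chains as $n\to\infty$. Summing over stages and passing to the limit gives
$$
\Phi(J_{m'})-\Phi(J_m)\ge\int_m^{m'}\{G(J_s)+R(J_s)\}\,ds,\qquad0<m<m'\le1 .
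\tag{4.8}
$$
Since $|\Phi(J_m)|\le m$, this extends to $m=0$ with $\Phi(J_0)=0$. Hence
$$
G_{12}=\int_0^1G(J_s)\,ds\le\Phi(J_1)\le\psi(\tau).
\tag{4.9}
$$
Finally, $\psi(\tau)<\lambda(\tau)$ because $\tau>0$. ∎

By (4.5), the construction follows a simple rule. Compute the income-weighted variance of the ranks in the current group, and compare it with that of a log-uniform group with the same Gini index. Remove the richest members if it is larger, and the poorest otherwise.

## 5. Characterizations

We call $X_1$ *log-uniform* if $\log X_1$ is uniform on an interval, that is, if $Q(u)=ce^{2\tau u}$ with $c,\tau>0$.

**Theorem 5.1.** *In Theorem 4.3, $G^-=\psi(\tau)$ if and only if $X_1$ is log-uniform.*

*Proof.* If $Q(u)=ce^{2\tau u}$, every window of length $m$ has index $\lambda(m\tau)$. By Theorem 2.2, $G^-=\int_0^1\lambda(m\tau)\,dm=\psi(\tau)$.

Conversely, suppose $G^-=\psi(\tau)$, and let $J_m=(a(m),b(m))$ be the chain of Theorem 4.3. Equality holds throughout (4.9). By (4.8), for every $m$,
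$$
R(J_m)=0,\qquad \Phi(J_m)=\int_0^mG(J_s)\,ds .
$$
By the first equation and (4.5), $\tau_+$, $\tau_0$ and $\tau_-$ have a common value $\sigma(m)$ at $J_m$. The second then reads $m\psi(\sigma(m))=\int_0^m\lambda(\sigma(s))\,ds$. Thus $\sigma$ is continuously differentiable and $m\sigma'=\sigma$, so $\sigma(m)=m\tau$.

It follows that $T_{J_m}$ and $T_{m\tau}$ have the same mean and variance. Put $Q_0(u)=e^{2\tau u}$ and $c(m)=\int_{J_m}Q\big/\int_{J_m}Q_0$. Then
$$
\int_{J_m}P(u)\{Q(u)-c(m)Q_0(u)\}\,du=0
$$
for every polynomial $P$ of degree at most two.

Because $a$ and $b$ are monotone and Lipschitz, $c$ is locally absolutely continuous and we may differentiate this identity. Write $r=Q-c(m)Q_0$. For almost every $m$ and all such $P$,
$$
b'\,r(b)P(b)-a'\,r(a)P(a)=c'\int_{J_m}PQ_0 ,
$$
where a term with $a'=0$ or $b'=0$ is read as zero. Choosing $P(u)=(u-a)(b-u)$ gives $c'=0$, so $c$ is constant. Choosing $u-a$ and $b-u$ then gives $b'r(b)=a'r(a)=0$. By a change of variables,
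$$
\int_0^1|Q-cQ_0|\,du=\int_0^1\big\{|a'r(a)|+|b'r(b)|\big\}\,dm=0 .\qquad∎
$$

The next result shows that the hypothesis of Theorem 4.1 cannot be weakened within any class of positive continuous densities closed under truncation.

**Theorem 5.2.** *Let $X_1$ have a density $f$ that is positive and continuous on an open interval $I$ and zero elsewhere. Then $h(x)=xf(x)$ is unimodal if and only if, for all $l<r$ in $I$, the law of $X_1$ given $l<X_1<r$ satisfies $G^-=\int_0^1g^-(m)\,dm$.*

*Proof.* Truncation preserves the unimodality of $h$, so one direction is Theorem 4.1.

Conversely, suppose that every truncation has a chain of minimizing windows but $h$ is not unimodal. Then there are $l<r$ in $I$ and $c>0$ with
$$
h(l)=h(r)=c,\qquad h<c\ \text{ on }(l,r).
$$
Put $a=F_1(l)$ and $b=F_1(r)$. We keep the ranks of the untruncated law, since rescaling ranks does not change the index of a window.

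As $Q'/Q=1/h(Q)$, formula (2.1) gives
$$
G(u,u+m)=\frac{m\{1+o(1)\}}{6h(Q(u))}\qquad(m\to0),
$$
uniformly over windows in $[a,b]$. Truncate to $[l,r']$ with $l<r'<r$. There $l$ is the only maximizer of $h$, so the minimizing windows shrink to $a$ as $m\to0$. Being nested, they all have left endpoint $a$. Letting $r'\uparrow r$ gives $G(a,a+m)\le G(b-m,b)$. Truncation to $[l',r]$ gives the reverse inequality. Hence
$$
G(a,a+m)=G(b-m,b),\qquad0<m\le b-a .
\tag{5.1}
$$

Let $M_1(m)=\int_a^{a+m}Q$ and $M_2(m)=\int_{b-m}^bQ$. For $i=1,2$, define
$$
E_i(m)=\frac1{M_i(m)}\int_0^mM_i(s)\,ds,\qquad y_i=\frac{E_iM_i'}{M_i}=1-E_i' .
$$
Then $E_1=m\{1-G(a,a+m)\}/2$ and $E_2=m\{1+G(b-m,b)\}/2$. By (5.1), $E_1+E_2=m$, so $y_1+y_2=1$.

Differentiate again at $m=b-a$, where $M_1=M_2=M=\int_l^rh(x)\,dx$. This gives
$$
0=(1-2y_1)\frac rM+\frac{y_1}c+(1-2y_2)\frac lM-\frac{y_2}c
=(y_1-y_2)\Big(\frac1c-\frac{r-l}M\Big).
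$$
At this point $M^2=2\int_0^mM_1M_1'<2r\int_0^mM_1$, so $y_1>1/2>y_2$. Hence $M=c(r-l)$, which contradicts $h<c$ on $(l,r)$. ∎

We can now say exactly what the number $G_1$ alone implies about the range of $G_{12}$.

**Theorem 5.3.** *Fix $g=\lambda(\tau)\in(0,1)$. As $F_1$ ranges over the continuous distributions on $[0,\infty)$ with finite mean and Gini index $g$,*
$$
\bigcup_{F_1}[G^-,G^+]=\big(0,\ g(1-\log g)\big),\qquad
\bigcap_{F_1}[G^-,G^+]=[\psi(\tau),\ g].
$$

*Proof.* Theorems 2.1, 3.1 and 4.3 give (1.1), and Theorem 5.1 shows that $G^-=\psi(\tau)$ occurs. It remains to approach the other three endpoints.

(i) Let $Q_n(u)=1+c_n(n+1)u^n$. Its Gini index is $\frac{c_n}{1+c_n}\cdot\frac n{n+2}$, which equals $g$ for large $n$ and a bounded sequence $c_n$. For every $m<1$, $G_n(0,m)\to0$. The chain $(0,m)$ therefore shows that $G^-\to0$.

(ii) Let $Q_n(u)=\min\{(u/z)^n,1\}+u^n$ with $0<z<1$. Its Gini index is continuous in $z$ and tends to $z$ as $n\to\infty$. So it equals $g$ along a suitable sequence $z_n\to g$. For $m<g$, eventually $G_n(0,m)=n/(n+2)$. For $m>g$, $G_n(0,m)\to g/m$, because $Q_n$ converges in $L^1$ to the indicator of $(g,1)$. Hence $G^+\to g(1-\log g)$.

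(iii) Let $Q_*$ equal $(1-g)^2$ on $(0,(1+g)/2]$ and $(1+g)^2$ on the rest of $(0,1)$. Its Gini index is $g$, and (3.1) has the unique solution $p=m(1+g)/2$, $q=m(1-g)/2$. The strictly increasing quantile functions $Q_*(u)+\varepsilon e^{2\tau u}$ also have index $g$. As $\varepsilon\to0$, their solutions of (3.1) converge to this one. By Theorem 3.1, $G^+\to g$. ∎

**Example 5.1.** For $G_1=1/2$ we have $\tau\approx1.797$. To three decimals, every continuous marginal with this index permits all values of $G_{12}$ in $[0.273,\,0.5]$. The values permitted by at least one such marginal form the interval $(0,\,0.847)$.

## 6. Nonparametric estimation of the largest value

The estimator $\hat L_{12}(\cdot,u_2)$ of Shifna and Sunoj (2026) is the Lorenz curve of those observations of $X_1$ that are paired with the $k$ largest observations of $X_2$, where $k=n-\lceil nu_2\rceil$. The equal-area rule has an exact analogue in this setting.

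Let $0<x_1\le\dots\le x_n$ be the ordered observations of $X_1$. Put
$$
A_i=\sum_{r=1}^i(i+1-r)x_r,\qquad B_j=\sum_{r=1}^j(j+1-r)x_{n+1-r},
$$
with empty sums equal to zero. Select the observations one at a time. When the $i$ smallest and the $j$ largest have been selected, take the next smallest if $A_i\le B_j$, and the next largest otherwise. Let $\hat g_k$ be the Gini index of the first $k$ observations selected.

**Theorem 6.1.** *For every $k$, $\hat g_k$ is the largest Gini index of any $k$ of the observations. Thus one pairing with $n$ distinct values of $X_2$ maximizes all the empirical conditional Gini indices at once. For an i.i.d. sample from $F_1$,*
$$
\frac1n\sum_{k=1}^n\hat g_k\longrightarrow G^+\quad\text{almost surely.}
$$

*Proof.* By induction, the procedure maintains $A_{i-1}\le B_j$ and $B_{j-1}\le A_i$. Let $z_1\le\dots\le z_k$ be the selected values, where $k=i+j$. Then
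$$
\sum_r(r-i)z_r=B_j-A_{i-1}\ge0,\qquad \sum_r(r-i-1)z_r=B_{j-1}-A_i\le0 .
$$
Hence $\kappa=k(1+\hat g_k)/2=\sum_r(r-\tfrac12)z_r\big/\sum_rz_r$ satisfies $|\kappa-i|\le\frac12$.

Identity (2.2) remains valid for the empirical quantile function. Let $N_r$ and $\tilde N_r$ count how many of $x_1,\dots,x_r$ lie in the selected subset and in a competing subset of size $k$. The right side of (2.2) is
$$
\frac1{n^2}\sum_{r=1}^{n-1}(x_{r+1}-x_r)(\tilde N_r-N_r)(2\kappa-N_r-\tilde N_r).
$$
Every term is non-positive:

- If $N_r<i$, then $\tilde N_r\le N_r$ and the last factor is positive.
- If $N_r>i$, then $\tilde N_r\ge N_r$ and the last factor is negative.
- If $N_r=i$, the product of the last two factors is at most $|d|-d^2\le0$, where $d=\tilde N_r-i$ is an integer.

This proves that $\hat g_k$ is maximal.

The empirical quantile function converges to $Q$ in $L^1$ almost surely. Fix $m\in(0,1)$ and let $k=\lceil nm\rceil$. Theorem 2.1 and the continuity of $g^+$ give $\limsup\hat g_k\le g^+(m)$. Rounding the two tails of $S_m$ to a subset of $k$ observations gives $\liminf\hat g_k\ge g^+(m)$. Bounded convergence in $m$ completes the proof. ∎
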